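# On the range of strong subregularity of the optimality mapping at singular extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong metric subregularity with two norms bounds the error of a solution of a disturbed optimality system in a weak norm, provided that the error is small in a strong norm. The paper determines how far this bound reaches for a Mayer problem with $C^3$ data, initial/terminal constraints, and dynamics affine in an unconstrained vector control. We assume the strict Mangasarian-Fromovitz condition, Goh's condition, and coercivity in Goh's norm. For initial states close to the reference one and controls close to the reference one in $L^1$, the Pontryagin mapping is then subregular with Hölder exponent $1/2$, which in general cannot be improved. If the controls also deviate pointwise by at most $M$, the Lipschitz estimate in Goh's norm holds if and only if $M<M_*$. Here $M_*\in(0,\infty]$ is the least speed of a nonzero solution of an implicit differential equation formed from Lie brackets of length three. It is infinite for one or two controls and can be finite for three. A Pontryagin minimum with control bound $M$ implies $M_*\ge 2M/3$, and the factor $2/3$ is optimal.

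**Keywords:** optimal control, Mayer's problem, metric subregularity, singular extremal, Goh transformation, Pontryagin minimum

**AMS Classification:** 49K40, 49K15, 49J53

## 1 Introduction

We study the stability of the optimality system of the problem

$$\text{minimize}\quad \varphi_0(q),\qquad q:=(x(0),x(T)), \tag{1}$$

subject to

$$\dot x=h(x,u):=h_0(x)+\sum_{i=1}^m u_ih_i(x),\qquad t\in[0,T], \tag{2}$$

$$\psi(q)=0,\qquad \varphi(q)\le 0, \tag{3}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\psi(q)\in\mathbb R^{d_1}$ and $\varphi(q)\in\mathbb R^{d_2}$. Put $H=p\,h(x,u)$ and $l=\varphi_0+\alpha\varphi+\beta\psi$, the multipliers being row vectors. The local Pontryagin conditions for $s=(x,u,p,\beta,\alpha)$ take the form $0\in\mathcal F(s)$, where

$$\mathcal F(s):=\begin{pmatrix}\dot p+p\,h_x(x,u)\\ (p(0),-p(T))+l_q(q,\alpha,\beta)\\ p\,h_u(x,u)\\ h(x,u)-\dot x\\ \psi(q)\\ \varphi(q)-\mathcal N_{\mathbb R^{d_2}_+}(\alpha)\end{pmatrix} \tag{4}$$

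and $\mathcal N$ denotes the normal cone.

For a general nonlinear $h$, Osmolovskii and Veliov [14] established a two-norm subregularity property of $\mathcal F$, called SMSr2. Under the strict Mangasarian-Fromovitz condition and coercivity in $L^2$, the $L^2$-error of the control is bounded by a multiple of the residual, as long as the control stays in a small $L^\infty$-ball around the reference one. As noted in [14, Remark 2.1], the strong norm serves only to localize the solutions. This raises a question which linearization cannot answer: *how large can this ball be?*

We answer it for the affine dynamics (2). Here every extremal is singular and coercivity in $L^2$ never holds. The appropriate weak norm is Goh's, which measures the primitive of the control error.

Let $\hat s=(\hat x,\hat u,\hat p,\hat\beta,\hat\alpha)$ solve $0\in\mathcal F(s)$. With $[f,g]=g'f-f'g$ and $\hat h_t=h_0+\sum_j\hat u_j(t)h_j$, define the $m\times m$ matrices

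$$Q_{ij}(t)=-\hat p(t)[h_j,[\hat h_t,h_i]](\hat x(t)),\qquad \Gamma_{ij}(t,y)=\sum_{k=1}^m y_k\,\hat p(t)[h_k,[h_i,h_j]](\hat x(t)). \tag{5}$$

The first is the generalized Legendre-Clebsch matrix. The second is skew-symmetric and linear in $y$. For a frozen $t$, consider the *auxiliary equation*

$$Q(t)Y(\tau)+\Gamma(t,Y(\tau))\dot Y(\tau)=0\qquad\text{for a.e. }\tau\in\mathbb R. \tag{6}$$

Let $M(t)$ be the infimum of $\|\dot Y\|_\infty$ over its nonzero Lipschitz solutions, with $\inf\emptyset=\infty$, and let $M_*:=\inf_{t\in[0,T]}M(t)$.

We assume $C^3$ data, the strict Mangasarian-Fromovitz condition, Goh's condition, and coercivity in Goh's norm. For initial states close to $\hat x(0)$ and controls close to $\hat u$ in $L^1$, we prove the following.

- With no pointwise bound on the controls, $\mathcal F$ is subregular with exponent $1/2$, and $\hat s$ is an isolated extremal (Theorem 3.1).
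- The Lipschitz estimate holds for $\|u-\hat u\|_\infty\le M$ if and only if $M<M_*$ (Theorem 4.1). Always $M_*>0$, and $M_*=\infty$ if $m\le2$. For $m=3$ there is an explicit formula under a nondegeneracy condition (Proposition 4.1).
- If $(\hat x,\hat u)$ is a minimizer among such pairs with $\|u-\hat u\|_\infty\le M$, then $M_*\ge 2M/3$ (Theorem 5.1).

Examples show that $1/2$ and $2/3$ are optimal. They also show that, for a fixed $M$, neither minimality nor subregularity implies the other.

The use of two norms in stability analysis was developed by Malanowski, see [13]. Subregularity results under control constraints are given in [15, 16] and surveyed in [12]. Domínguez Corella and Wachsmuth [8] show, for affine problems with constrained controls, that a qualitative form of subregularity in $L^1$ forces the control to be bang-bang, and they relate its radius to the isolation of the critical point. In our setting the estimate breaks down at $M_*$ although the extremal remains isolated. For a scalar control, stability of bang-singular-bang extremals is proved by Felgenhauer [9, 10] and by Poggiolini and Stefani [17]. In the scalar case $\Gamma=0$. For vector controls, Aronna, Bonnans and Martinon [1] derive from coercivity that the derivative of a shooting function is injective, and obtain stability when the shooting system can be made square. We know of no earlier subregularity theorem for (4) with noncommuting fields $h_1,\dots,h_m$.

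The transformation in Section 2 is due to Goh [11], and the coercivity condition to Dmitruk [4]. Dmitruk also discovered that Pontryagin minimality depends on a cubic functional and on the bound for the controls [5, 6, 7]. Equation (6) is the Euler equation of that functional. Thus minimality is tied to the sign of the functional, whereas subregularity is decided by its extremals.

Section 2 contains the assumptions and the linear theory. Sections 3 and 4 treat the Hölder and the Lipschitz estimates. Section 5 compares subregularity with minimality and presents the examples.

## 2 Preliminaries

### 2.1 Assumptions and norms

We take $x,p\in W^{1,1}$ and $u\in L^\infty$, and fix $\hat s$ with $0\in\mathcal F(\hat s)$. Derivatives written without arguments are evaluated at $\hat s$. Let $I=\{i\ge1:\varphi_i(\hat q)=0\}$, $I_0=\{i\in I:\hat\alpha_i=0\}$ and $I_1=I\setminus I_0$.

**Assumption 2.1** The functions $h_0,\dots,h_m,\varphi_0,\varphi,\psi$ are of class $C^3$.

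The strict Mangasarian-Fromovitz condition is taken from [14, Assumption 4.4].

**Assumption 2.2** The only triple $(\delta p,\delta\alpha,\delta\beta)$ with $\delta\alpha_i\ge0$ for $i\in I_0$, $\delta\alpha_i=0$ for $i\notin I$, and

$$\delta\dot p=-\delta p\,h_x,\qquad \delta p\,h_u=0,\qquad(-\delta p(0),\delta p(T))=\delta\alpha\,\varphi'+\delta\beta\,\psi'$$

is zero.

Let $K_0$ be the cone of all $\delta q\in\mathbb R^{2n}$ with $\psi'\delta q=0$, $\varphi_i'\delta q=0$ for $i\in I_1$, and $\varphi_i'\delta q\le0$ for $i\in I_0$. The critical cone $K$ consists of the pairs $(\delta x,v)\in W^{1,1}\times L^\infty$ with $\delta\dot x=h_x\delta x+h_uv$ and $\delta q:=(\delta x(0),\delta x(T))\in K_0$. The second variation is

$$\Omega(\delta x,v)=\langle l_{qq}\delta q,\delta q\rangle+\int_0^T\big(\langle H_{xx}\delta x,\delta x\rangle+2\langle H_{ux}\delta x,v\rangle\big)\,dt.$$

**Assumption 2.3** Goh's condition

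$$\hat p(t)[h_i,h_j](\hat x(t))=0,\qquad t\in[0,T],\quad i,j=1,\dots,m, \tag{7}$$

holds, and there is $c_0>0$ such that, with $y(t)=\int_0^tv$,

$$\Omega(\delta x,v)\ge c_0\big(|\delta x(0)|^2+\|y\|_2^2+|y(T)|^2\big)\qquad\forall\,(\delta x,v)\in K. \tag{8}$$

This is the standard sufficient condition for a weak minimum, see [4] and [1, Theorem 5.4]. Assumptions 2.1–2.3 are in force throughout the paper.

For a point $s$ we write $\Delta x=x-\hat x$, and similarly for the other components. We also put

$$v=u-\hat u,\qquad y(t)=\int_0^tv.$$

The components of a disturbance $z\in\mathcal F(s)$ are denoted by $(\pi,\nu,\rho,\eta,\mu,\xi)$. Note that $\rho=p\,h_u$ is absolutely continuous. For $1\le r\le\infty$, with conjugate exponent $r'$, set

$$\|z\|_r=\|\pi\|_r+\|\eta\|_r+\|\dot\rho\|_r+|\rho(T)|+|\nu|+|\mu|+|\xi|,$$

$$\|\Delta s\|'_r=\|y\|_r+\|\Delta x\|_r+\|\Delta p\|_r+|y(T)|+|\Delta q|+|\Delta\alpha|+|\Delta\beta|.$$

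Goh's norm corresponds to $r=2$. We call $(s,z)$ an *$a$-solution* if

$$z\in\mathcal F(s),\qquad \|z\|_1\le a,\qquad|\Delta x(0)|+\|v\|_1\le a.$$

As in [14], the multipliers are not localized.

**Definition 2.1** The mapping $\mathcal F$ has the property SMSr2$(M,r)$ if there are $a>0$ and $\kappa$ such that $\|\Delta s\|'_r\le\kappa\|z\|_r$ for every $a$-solution with $\|v\|_\infty\le M$.

The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend on the data and on $\hat s$, and also on $M$ and $r$ when these are fixed.

### 2.2 Goh's transformation

Write $\chi=(x,p^\top)\in\mathbb R^{2n}$. A vector field $f$ defines the function $pf(x)$ and the Hamiltonian field $X_f(\chi)=(f(x),-(pf'(x))^\top)$. The derivative of $pg(x)$ along $X_f$ equals $p[f,g](x)$. Put

$$X_i=X_{h_i},\qquad H_i=ph_i,\qquad H_{ij}=p[h_i,h_j],\qquad G_i(t,\chi)=p[\hat h_t,h_i](x).$$

Differentiating $H_i(\hat\chi(t))=0$ for $i\ge1$, using (7), and differentiating once more, we obtain for a.e. $t$

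$$H_{ij}(\hat\chi(t))=0,\qquad \hat p(t)[\hat h_t,[h_i,h_j]](\hat x(t))=0,\qquad i,j=0,\dots,m. \tag{9}$$

In particular, $G_i(t,\hat\chi(t))=0$. By the Jacobi identity, $Q_{ij}-Q_{ji}=\hat p[\hat h_t,[h_i,h_j]]=0$, so $Q$ is symmetric.

We use the following matrices, evaluated at $\hat\chi(t)$:

- $A(t)$ is the Jacobian of $X_{\hat h_t}$;
- $X(t)$ has the columns $X_1,\dots,X_m$, and $D=AX-\dot X$;
- $S(t)$ has the rows $H_1',\dots,H_m'$;
- $L(t)$ has the rows $\partial_\chi G_1,\dots,\partial_\chi G_m$.

All of them are bounded, and $X,S$ are Lipschitz. The definitions and (7) give

$$SX=0,\qquad \dot S+SA=L,\qquad SD=LX=-Q. \tag{10}$$

Let $\Theta=\mathbb R^{2n}\times L^2\times\mathbb R^m$. For $\theta=(\zeta_0,y,y_T)\in\Theta$, let $\zeta$ solve $\dot\zeta=A\zeta+Dy$, $\zeta(0)=\zeta_0$. Define

$$(\delta x_0,\delta p_0^\top)=\zeta(0),\qquad(\delta x_T,\delta p_T^\top)=\zeta(T)+X(T)y_T,\qquad\delta q=(\delta x_0,\delta x_T), \tag{11}$$

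$$\bar\Omega(\theta)=\langle l_{qq}\delta q,\delta q\rangle+(\delta p_0,-\delta p_T)\delta q+\langle S(T)\zeta(T),y_T\rangle+\int_0^T\langle Qy-L\zeta,y\rangle\,dt.$$

The next lemma is essentially known. For (i) and the inequality in (ii), see [1, Section 5]. The regularity of $\hat u$ is an analogue of a result of Boarotto [2, Theorem A] on abnormal curves.

**Lemma 2.1** *(i) If $\delta q\in K_0$, then $\bar\Omega(\theta)\ge c_0(|\delta x_0|^2+\|y\|_2^2+|y_T|^2)$.*

*(ii) After a change on a null set, $\hat u$ is Lipschitz. Hence $L,Q,\Gamma$ are Lipschitz in $t$. Moreover, $\langle Q(t)b,b\rangle\ge c_0|b|^2$ for all $t$ and $b$.*

**Proof.** (i) Let $\Theta_0$ be the dense subspace on which $y$ is Lipschitz, $y(0)=0$ and $y(T)=y_T$. For $\theta\in\Theta_0$ put $v=\dot y$ and $\delta\chi=(\delta x,\delta p^\top)=\zeta+Xy$. Then $\delta\dot\chi=A\delta\chi+Xv$, that is,

$$\delta\dot x=h_x\delta x+h_uv,\qquad -\delta\dot p=\delta p\,h_x+\delta x^\top H_{xx}+v^\top H_{ux}.$$

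Consequently,

$$\frac{d}{dt}(\delta p\,\delta x)=\langle S\delta\chi,v\rangle-\langle H_{xx}\delta x,\delta x\rangle-2\langle H_{ux}\delta x,v\rangle.$$

By (10), $S\delta\chi=S\zeta$ and $\frac d{dt}(S\zeta)=L\zeta-Qy$. Integration by parts gives $\Omega(\delta x,v)=\bar\Omega(\theta)$, which proves (i) on $\Theta_0$.

The continuous linear map $\theta\mapsto\delta q$ has finite rank, so it has the same range on $\Theta_0$ as on $\Theta$. Choose a linear right inverse on this range with values in $\Theta_0$. Correcting by it, we can approximate any $\theta\in\Theta$ by elements of $\Theta_0$ with the same $\delta q$. Now (i) follows by continuity.

(ii) Let $t$ be a Lebesgue point of $Q$. Take $\theta_N=(0,|J_N|^{-1/2}\mathbf 1_{J_N}b,0)$, where the intervals $J_N$ shrink to $t$. The corresponding $\zeta$ tend to zero uniformly. Hence corrections tending to zero in $\Theta$ make $\delta q=0$, and (i) gives in the limit $\langle Q(t)b,b\rangle\ge c_0|b|^2$.

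Take two such points $t,t'$ at which (9) holds. By (5) and (9) at $t'$,

$$\big(Q(t')(\hat u(t')-\hat u(t))\big)_i=\hat p(t')[\hat h_t,[\hat h_{t'},h_i]](\hat x(t')).$$

By (9) at $t$, the right-hand side vanishes if $\hat\chi(t')$ is replaced with $\hat\chi(t)$. It is therefore $O(|t-t'|)$, and so is $\hat u(t')-\hat u(t)$. □

### 2.3 The linearized system

Consider the following system for $\zeta\in W^{1,1}$, $y\in L^1$, $y_T$, $\delta\alpha$, $\delta\beta$, with the notation (11) and with $\delta\alpha_i=0$ for $i\notin I$:

$$\dot\zeta=A\zeta+Dy+f,\qquad Qy-L\zeta=b,\qquad S(T)\zeta(T)=c, \tag{12}$$

$$(\delta p_0,-\delta p_T)+\delta q^\top l_{qq}+\delta\alpha\,\varphi'+\delta\beta\,\psi'=\nu,\qquad\psi'\delta q=\mu, \tag{13}$$

$$\varphi_i'\delta q=\xi_i\ \ (i\in I_1),\qquad\varphi_i'\delta q-\xi_i\in\mathcal N_{\mathbb R_+}(\delta\alpha_i)\ \ (i\in I_0). \tag{14}$$

**Lemma 2.2** *Every solution of (12)–(14) satisfies*

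$$\|\zeta\|_\infty+\|y\|_1+|y_T|+|\delta\alpha|+|\delta\beta|\le C\big(\|f\|_1+\|b\|_1+|c|+|\nu|+|\mu|+|\xi|\big).$$

**Proof.** Substituting $y=Q^{-1}(L\zeta+b)$ gives a linear differential equation for $\zeta$. Thus $\|\zeta\|_\infty+\|y\|_1\le C(|\zeta(0)|+\|f\|_1+\|b\|_1)$.

Suppose that the claim fails. By positive homogeneity, there are solutions with $|\zeta(0)|+|y_T|+|\delta\alpha|+|\delta\beta|=1$ whose data tend to zero. A subsequence converges to a nonzero solution with zero data.

For this solution $y=Q^{-1}L\zeta\in L^2$, $\delta q\in K_0$, and

$$\bar\Omega=-(\delta\alpha\,\varphi'+\delta\beta\,\psi')\delta q=0.$$

Lemma 2.1(i) gives $\delta x_0=0$, $y=0$ and $y_T=0$. Then $\dot\zeta=A\zeta$, so $\zeta=(0,\delta p^\top)$ with $\delta\dot p=-\delta p\,h_x$, and $\delta q=0$. Moreover, $S\zeta$ has derivative $L\zeta=0$ and vanishes at $T$, which means that $\delta p\,h_u=0$. By (13) and Assumption 2.2, $(\delta p,\delta\alpha,\delta\beta)=0$, a contradiction. □

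## 3 Hölder subregularity without a bound on the controls

### 3.1 Estimates for the disturbed system

For $z\in\mathcal F(s)$ put

$$w=\chi-\hat\chi,\qquad\zeta=w-Xy,\qquad e=(-\eta,\pi^\top),\qquad g_i=H_i'(\chi)e-\dot\rho_i,$$

$$\mathcal Ey=Q(t)y+\Gamma(t,y)\dot y.$$

The formulas (15)–(19) below require only $\|w\|_\infty\le1$ and do not use the endpoint conditions. Under this bound, $\|g\|_r\le C\|z\|_r$.

Since $\dot\chi=X_0(\chi)+\sum_j u_jX_j(\chi)+e$, Taylor's formula gives

$$\dot\zeta=A\zeta+Dy+f,\qquad|f|\le C(|e|+|w|^2+|v||w|). \tag{15}$$

Differentiation of $\rho_i=H_i(\chi)$ gives the exact identity

$$G_i(t,\chi)+\sum_{j=1}^mv_jH_{ji}(\chi)+g_i=0. \tag{16}$$

By (5), (9) and (10),

$$G(t,\chi)=L\zeta-Qy+O(|w|^2),\qquad H_{ji}(\chi)=-\Gamma_{ij}(t,y)+O(|\zeta|+|w|^2).$$

Therefore

$$\mathcal Ey=L\zeta+g+O\big(|v||\zeta|+(1+|v|)|w|^2\big). \tag{17}$$

If we multiply (16) by $v_i$ and sum over $i$, the skew-symmetric term cancels exactly, and we get

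$$\langle Qy,v\rangle=\langle L\zeta+g,v\rangle+O(|v||w|^2). \tag{18}$$

When $e=0$ and $\|v\|_\infty\le M$, we have $|f|\le C(|\zeta|+|y|)$. In this case Gronwall's inequality and (17) give

$$\|\zeta\|_\infty\le C\big(\min\{|\zeta(0)|,|\zeta(T)|\}+\|y\|_1\big),\qquad|\dot\rho+\mathcal Ey|\le C(|\zeta|+|w|^2). \tag{19}$$

Define

$$R=\|\zeta\|_\infty+\|y\|_1+|y(T)|+|\Delta\alpha|+|\Delta\beta|,$$

so that $\|\Delta s\|'_r\le C(R+\|y\|_r)$.

**Lemma 3.1** *As $a\to0$, the quantity $\|w\|_\infty+R$ tends to zero uniformly over all $a$-solutions.*

**Proof.** Consider a sequence of $a_N$-solutions with $a_N\to0$. Gronwall's inequality gives $x_N\to\hat x$ uniformly. Hence $h_x(x_N,u_N)\to h_x$ in $L^1$, and $\alpha_{N,i}=0$ for $i\notin I$ and large $N$.

The increments $(\Delta p_N,\Delta\alpha_N,\Delta\beta_N)$ satisfy the sign conditions of Assumption 2.2. They also satisfy its three equations, with coefficients taken along $(x_N,u_N)$, up to terms tending to zero (in $L^1$ for the differential equation). Put $\lambda_N=|\Delta p_N(0)|+|\Delta\alpha_N|+|\Delta\beta_N|$. Then $\|\Delta p_N\|_\infty\le C\lambda_N+o(1)$.

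If $\lambda_N$ stayed away from zero along a subsequence, the increments divided by $\lambda_N$ would have a nonzero cluster point, contradicting Assumption 2.2. Thus $\lambda_N\to0$. It remains to note that $\|y_N\|_\infty\le a_N$. □

**Lemma 3.2** *For all sufficiently small $a$, every $a$-solution satisfies*

$$R+\|f\|_1\le C\Big(\|z\|_1+\int_0^T|v||y|\,dt\Big). \tag{20}$$

**Proof.** We apply Lemma 2.2 to $(\zeta,y,y(T),\Delta\alpha,\Delta\beta)$. By (16), the function $b=Qy-L\zeta$ satisfies $|b|\le C(|g|+|w|^2+|v||w|)$. Since $|w(0)|+|w(T)|\le CR$,

$$S(T)\zeta(T)=S(T)w(T)=\rho(T)+O(R^2).$$

By Lemma 3.1, $\alpha_i>0$ for $i\in I_1$ and $\alpha_i=0$ for $i\notin I$. Expanding the endpoint conditions therefore gives (13) and (14), with $\nu,\mu,\xi$ changed by $O(R^2)$. Consequently,

$$R+\|f\|_1\le C\Big(\|z\|_1+R^2+\int_0^T(|w|^2+|v||w|)\,dt\Big).$$

Here $\int|w|^2\le C\|w\|_\infty R$ and $\int|v||w|\le C(aR+\int|v||y|)$. By Lemma 3.1, the terms containing $R$ can be absorbed into the left-hand side. □

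### 3.2 The estimate with exponent 1/2

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold. There are $a>0$ and $\kappa$ such that every $a$-solution satisfies*

$$\|\Delta s\|'_\infty\le\kappa\Big(\|z\|_1+\big(\|v\|_{r'}\|z\|_r\big)^{1/2}\Big),\qquad1\le r\le\infty.$$

*In particular, $\|\Delta s\|'_\infty\le C\|z\|_\infty^{1/2}$, and $\hat s$ is the only solution of $0\in\mathcal F(s)$ with $|\Delta x(0)|+\|v\|_1\le a$.*

**Proof.** Put $\bar y=\|y\|_\infty$. By (20) and (15),

$$R+\Big\|\frac d{dt}(L\zeta)\Big\|_1\le C(\|z\|_1+a\bar y).$$

Integrate (18) over $[0,t]$, using

$$\int_0^t\langle Qy,v\rangle=\frac12\langle Qy,y\rangle(t)-\frac12\int_0^t\langle\dot Qy,y\rangle,\qquad\int_0^t\langle L\zeta,v\rangle=\langle L\zeta,y\rangle(t)-\int_0^t\Big\langle\frac d{dt}(L\zeta),y\Big\rangle.$$

Since $\int|y|^2\le\bar yR$, Lemma 2.1(ii) gives

$$\frac{c_0}2\bar y^2\le C\bar y(\|z\|_1+a\bar y)+Ca(R^2+\bar y^2)+\max_t\Big|\int_0^t\langle g,v\rangle\Big|.$$

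For small $a$ it follows that

$$(R+\bar y)^2\le C\Big(\|z\|_1^2+\max_t\Big|\int_0^t\langle g,v\rangle\Big|\Big). \tag{21}$$

Hölder's inequality completes the proof. □

**Remark 3.1** Suppose that $\pi,\eta,\dot\rho$ are absolutely continuous. Since $\|\dot\chi\|_1\le C$, integration by parts in (21) gives

$$\|\Delta s\|'_\infty\le C\big(\|z\|_1+\|\pi\|_{1,1}+\|\eta\|_{1,1}+\|\dot\rho\|_{1,1}\big).$$

So a Lipschitz estimate is always available at the cost of one more derivative of the disturbances. The next section determines when this cost can be avoided.

## 4 The exact range of Lipschitz subregularity

### 4.1 The auxiliary equation

We record three properties of (6).

(a) Multiplication by $\dot Y$ shows that $\langle Q(t)Y,Y\rangle$ is constant. Hence a nonzero solution is bounded and bounded away from zero.

(b) Translations and the scalings $Y\mapsto cY(\cdot/c)$, $c>0$, preserve solutions and their speeds.

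(c) Let $Y_N$ be uniformly Lipschitz, with $Y_N(0)$ bounded. Suppose that they satisfy equations of the form (6), with coefficients converging locally uniformly to $Q(t)$, $\Gamma(t,\cdot)$ and with right-hand sides tending to zero in $L^1_{\rm loc}$. Then a subsequence converges locally uniformly to a solution of (6). Indeed, the derivatives converge weakly$^*$ along a subsequence, and (6) is linear in $\dot Y$. The same holds on a half-line and on expanding intervals.

By (b) we may normalize $|Y(0)|=1$. Then (c) shows that the infimum $M_*$ is attained whenever it is finite.

For $m=3$ and a fixed $t$, write $\Gamma(t,y)v=Py\times v$ with a $3\times3$ matrix $P$, and put $\omega(y)=\langle Qy,Py\rangle$.

**Proposition 4.1** *(i) $M_*>0$.*

*(ii) If $m\le2$, or if $\Gamma\equiv0$, then $M_*=\infty$.*

*(iii) If $m=3$ and the quadratic form $\omega$ is nondegenerate, then*

$$M(t)=\max_{y\ne0,\ \omega(y)=0}\frac{|Qy\times\nabla\omega(y)|}{|\langle Py,\nabla\omega(y)\rangle|}, \tag{22}$$

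*where the value is $\infty$ if the denominator vanishes at one of these points.*

**Proof.** Along a nonzero solution, $c_0|Y|\le|QY|\le C|Y||\dot Y|$. So the speed is bounded below, which proves (i).

If $\Gamma\equiv0$, in particular if $m=1$, then (6) forces $Y=0$. If $m=2$, then $\Gamma(t,y)=\gamma(y)J$, where $\gamma$ is linear and $J$ is the rotation by a right angle. Along a nonzero Lipschitz solution, $|\gamma(Y)|\ge|QY|/\|\dot Y\|_\infty$ is bounded away from zero. Thus $\dot Y=-\gamma(Y)^{-1}J^{-1}QY$ is continuous and bounded away from zero, and $Y$ runs over the whole ellipse given by (a). But $\gamma$ has a zero on this ellipse, a contradiction.

Let $m=3$. The Jacobi identity gives $\operatorname{tr}P=0$. Hence $\operatorname{tr}\big(Q^{-1}(QP+P^\top Q)\big)=0$, and $\omega$ is indefinite. The cone $\omega=0$ therefore meets each ellipsoid $\langle Qy,y\rangle=\text{const}>0$ in two antipodal smooth closed curves, along which $Qy$ and $\nabla\omega(y)$ are linearly independent.

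Multiplying (6) by $PY$ gives $\omega(Y)=0$. So a nonzero solution lies on one of these curves, and $\dot Y=\lambda\,QY\times\nabla\omega(Y)$ with a bounded function $\lambda$. On the cone,

$$Py\times(Qy\times\nabla\omega)=\langle Py,\nabla\omega\rangle\,Qy.$$

Thus (6) reduces to $\lambda\langle PY,\nabla\omega(Y)\rangle=-1$. As before, $Y$ runs over the whole curve. Hence the denominator in (22) does not vanish, and $\|\dot Y\|_\infty$ is given by (22). Conversely, if the denominator does not vanish, these relations define a smooth tangent field whose integral curves solve (6). □

The next lemma converts the absence of slow solutions of (6) into a linear estimate for the nonlinear operator $\mathcal E$.

**Lemma 4.1** *Let $0<M<M_*$ and $1<r\le\infty$. There is $N$ such that $\|y\|_r\le C\|\mathcal Ey\|_r$ for every Lipschitz function $y$ on $[0,T]$ with $y(0)=0$, $\|\dot y\|_\infty\le M$ and $\|y\|_\infty\le1/N$.*

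**Proof.** For $t<0$, extend $y$ by zero and $Q,\Gamma$ by their values at $0$. We claim that for some $N$ all such $y$ satisfy

$$|y(t)|^2\le N\int_{t-N|y(t)|}^t|\mathcal Ey|\,dt',\qquad t\in[0,T]. \tag{23}$$

Otherwise, for every $N$ there are $y_N$ and $t_N$ violating (23). Put $\varepsilon_N=|y_N(t_N)|\in(0,1/N]$ and

$$Y_N(\tau)=\varepsilon_N^{-1}y_N(t_N+\varepsilon_N\tau),\qquad\tau\le0.$$

These functions are $M$-Lipschitz, $|Y_N(0)|=1$, and

$$\int_{-N}^0\big|Q(t_N+\varepsilon_N\tau)Y_N+\Gamma(t_N+\varepsilon_N\tau,Y_N)\dot Y_N\big|\,d\tau<\frac1N.$$

We may assume that $t_N\to t$. By (c) there is a solution $Y$ of (6) on $(-\infty,0]$ with $|Y(0)|=1$ and speed at most $M$. By (a), it is bounded and bounded away from zero. Applying (c) to the translates $Y(\cdot-N)$, we obtain a nonzero solution on $\mathbb R$ with speed at most $M$. This contradicts $M<M_*$.

Dividing (23) by $|y(t)|$ gives

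$$|y(t)|\le N^2\sup_{\ell>0}\frac1\ell\int_{t-\ell}^t|\mathcal Ey|\,dt'.$$

The Hardy-Littlewood maximal operator is bounded in $L^r(\mathbb R)$ for $1<r\le\infty$ [18, Chapter I, Theorem 1], and the lemma follows. □

### 4.2 The subregularity criterion

We can now answer the question posed in the introduction.

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold, and let $0<M<\infty$ and $1<r\le\infty$. Then $\mathcal F$ has the property SMSr2$(M,r)$ if and only if $M<M_*$.*

**Proof.** 1. Let $M<M_*$, and consider an $a$-solution with $\|v\|_\infty\le M$ and $a$ small. Since $\|v\|_{r'}\le M^{1/r}a^{1/r'}$, inequality (20) gives

$$R\le C\big(\|z\|_r+a^{1/r'}\|y\|_r\big).$$

We have $\|y\|_\infty\le a$ and $R\le1$, so $|w|^2\le C(R+a|y|)$. Lemma 4.1 and (17) yield

$$\|y\|_r\le C\|\mathcal Ey\|_r\le C\big(\|z\|_r+R+a\|y\|_r\big).$$

As $r'<\infty$, for small $a$ we obtain $R+\|y\|_r\le C\|z\|_r$, which is the required estimate.

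2. Let $M\ge M_*$. Then for some $t_*$ equation (6) has a nonzero solution $Y$ with $\|\dot Y\|_\infty\le M$. Take small $\delta,\ell>0$ and an interval $J=(t_c-\ell,t_c+\ell)\subset[0,T]$ whose closure contains $t_*$. On $J$ put

$$\vartheta(t)=\delta(\ell-|t-t_c|),\qquad y(t)=\vartheta(t)\,Y\Big(\lambda\int_{t_c}^t\frac{dt'}{\vartheta(t')}\Big),\qquad\lambda=1-\frac{\delta\|Y\|_\infty}M, \tag{24}$$

and let $y=0$ outside $J$. The function $y$ is continuous, and $v=\dot y=\dot\vartheta Y+\lambda\dot Y$ on $J$. Hence $\|v\|_\infty\le M$ and $\|v\|_1\le2M\ell$. By (6),

$$Q(t_*)y+\Gamma(t_*,y)v=\vartheta\big((1-\lambda)Q(t_*)Y+\dot\vartheta\,\Gamma(t_*,Y)Y\big). \tag{25}$$

Choose $\delta=\ell$. Using (a) and the Lipschitz continuity of $Q$ and $\Gamma$ in $t$, we get

$$|\mathcal Ey|\le C\ell|y|,\qquad\|y\|_\infty\le C\ell^2,\qquad\|y\|_1\le C\ell^3,\qquad\|y\|_r\ge C^{-1}\ell^{2+1/r}.$$

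Let $\chi$ solve the undisturbed state and adjoint equations with $u=\hat u+v$ and $\chi(0)=\hat\chi(0)$. For small $\ell$ it exists on $[0,T]$, and $\|w\|_\infty\le1$. Put $\alpha=\hat\alpha$, $\beta=\hat\beta$ and $\xi=\varphi(q)-\varphi(\hat q)$, and let $\nu,\rho,\mu$ be the corresponding components of (4). Then $z=(0,\nu,\rho,0,\mu,\xi)\in\mathcal F(s)$.

By (19), $\|\zeta\|_\infty\le C\ell^3$ and $|\dot\rho|\le C(\ell|y|+\ell^3)$. Since $w(0)=0$ and $w(T)=\zeta(T)$, also $|\rho(T)|+|\nu|+|\mu|+|\xi|\le C\ell^3$. Therefore

$$\frac{\|z\|_r}{\|y\|_r}\le C\big(\ell+\ell^{1-1/r}\big)\to0\qquad\text{as }\ell\to0.$$

For any $a>0$, these pairs are $a$-solutions once $\ell$ is small. Thus SMSr2$(M,r)$ fails. □

In particular, Assumptions 2.1–2.3 always give subregularity in Goh's norm on a small $L^\infty$-ball, which is the counterpart of [14, Theorem 4.3] for singular extremals. The case $r=\infty$ gives a uniform estimate of the state and the adjoint function. The threshold $M_*$ does not depend on $r$, and the endpoint data affect it only through the extremal $\hat s$.

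## 5 Subregularity and Pontryagin minimum

### 5.1 Comparison of the two bounds

We call $(\hat x,\hat u)$ a *Pontryagin minimizer with bound $M$* if, for some $a>0$, no admissible pair with $\|v\|_\infty\le M$ and $|\Delta x(0)|+\|v\|_1\le a$ has a smaller cost.

**Theorem 5.1** *Let Assumptions 2.1–2.3 hold, and let $(\hat x,\hat u)$ be a Pontryagin minimizer with bound $M$. Then $M_*\ge2M/3$. Consequently, $\mathcal F$ has the property SMSr2$(M',r)$ for all $0<M'<2M/3$ and $1<r\le\infty$.*

Steps 2 and 3 below give a proof, in our notation, of a necessary condition due to Dmitruk [5, 6, 7].

**Proof.** 1. Suppose that for some $t_*$ equation (6) has a nonzero solution $Y$ with $\|\dot Y\|_\infty<2M/3$. Choose $\lambda>3/2$ with $\lambda\|\dot Y\|_\infty<M$. For compactly supported Lipschitz functions $Z$ define

$$\mathcal J(Z)=\int_{\mathbb R}\Big(\frac12\langle Q(t_*)Z,Z\rangle+\frac13\langle\Gamma(t_*,Z)\dot Z,Z\rangle\Big)\,d\tau.$$

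Along $Y(\lambda\tau)$ the integrand is the negative constant $(\frac12-\frac\lambda3)\langle Q(t_*)Y,Y\rangle$. Follow this curve on a long interval, and join its ends to zero by segments with speed $M/2$. The segments make a bounded contribution. We thus obtain $Z$ with $\|\dot Z\|_\infty<M$ and $\mathcal J(Z)<0$.

2. Put $y^1(t)=\varepsilon Z((t-t_\varepsilon)/\varepsilon)$ and $v^1=\dot y^1$, where $t_\varepsilon$ is chosen so that the support lies in $[0,T]$ within distance $O(\varepsilon)$ of $t_*$. By (19), the control $\hat u+v^1$ with initial state $\hat x(0)$ gives $\Delta q=O(\varepsilon^2)$.

We now restore the constraints. Let $\Phi(\Delta x_0,v)=(\psi(q),(\varphi_i(q))_{i\in I})$, where $q$ corresponds to the initial state $\hat x(0)+\Delta x_0$ and the control $\hat u+v$. Since (2) is affine, $\Phi$ is $C^1$ near zero in $\mathbb R^n\times L^1$. Let $\mathcal K$ be the cone defined by $\psi=0$, $\varphi_i=0$ for $i\in I_1$, and $\varphi_i\le0$ for $i\in I_0$. By separation, Assumption 2.2 implies that $\Phi'(0)(\mathbb R^n\times L^\infty)-\mathcal K$ is the whole space. The same is then true with a finite-dimensional subspace $W$ in place of $\mathbb R^n\times L^\infty$.

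Under this condition, Robinson's stability theorem [3, Theorem 2.87] provides, for every $v^1$ small in $L^1$, an element $(\Delta x_0,v^2)\in W$ of norm at most $C|\Phi(0,v^1)|$ such that $\Phi(\Delta x_0,v^1+v^2)\in\mathcal K$. Thus $|\Delta x_0|+\|v^2\|_\infty=O(\varepsilon^2)$. For small $\varepsilon$, the variation $v=v^1+v^2$ gives an admissible pair with $\|v\|_\infty\le M$ and $\|v\|_1=O(\varepsilon)$. Its cost increment equals the increment of $l(q,\hat\alpha,\hat\beta)$. Moreover,

$$\|y\|_\infty=O(\varepsilon),\qquad\|y\|_1+|y(T)|=O(\varepsilon^2).$$

3. For $\sigma\in[0,1]$, let $x_\sigma$ correspond to $(\sigma\Delta x_0,\sigma v)$, and let $q_\sigma$ be its pair of endpoints. Applying (19) with $p(0)=\hat p(0)$ gives $q_\sigma-\hat q=O(\varepsilon^2)$.

Let $p_\sigma$ solve the adjoint equation along this trajectory with $p_\sigma(T)=l_{x(T)}(q_\sigma,\hat\alpha,\hat\beta)$, and put $\rho_\sigma=p_\sigma h_u(x_\sigma)$. For $(x_\sigma,p_\sigma)$ we have $\zeta(T)=O(\varepsilon^2)$. By (19),

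$$p_\sigma(0)-\hat p(0)=O(\varepsilon^2),\qquad\rho_\sigma(T)=O(\varepsilon^2),\qquad-\dot\rho_\sigma=\sigma Qy+\sigma^2\Gamma(t,y)v+O(\varepsilon^2).$$

Hence, uniformly in $\sigma$,

$$\begin{aligned}\frac d{d\sigma}l(q_\sigma,\hat\alpha,\hat\beta)&=\big(p_\sigma(0)+l_{x(0)}(q_\sigma,\hat\alpha,\hat\beta)\big)\Delta x_0+\int_0^T\langle\rho_\sigma,v\rangle\,dt\\&=\int_0^T\big(\sigma\langle Qy,y\rangle+\sigma^2\langle\Gamma(t,y)v,y\rangle\big)\,dt+O(\varepsilon^4).\end{aligned}$$

Replacing $(y,v)$ with $(y^1,v^1)$ and freezing the coefficients at $t_*$ changes the last integral by $O(\varepsilon^4)$. Integration in $\sigma$ shows that the cost increment is $\varepsilon^3\mathcal J(Z)+O(\varepsilon^4)<0$. This contradicts minimality. The last claim follows from Theorem 4.1. □

### 5.2 Examples

Let $Q$ be a constant positive definite matrix, and let $b:\mathbb R^m\to\mathbb R^m$ be a homogeneous quadratic map. Consider the problem

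$$\text{minimize}\quad x^0(T)+\tfrac12|x(T)|^2,\qquad\dot x=u,\quad\dot x^0=\tfrac12\langle Qx,x\rangle+\langle b(x),u\rangle,\quad x(0)=0,\ x^0(0)=0.$$

The zero trajectory is an extremal with $\hat p=(0,1)$. Assumptions 2.1–2.3 hold, since the right endpoint is free, $[h_i,h_j]=(0,\partial_ib_j-\partial_jb_i)$ vanishes at $x=0$, and

$$\Omega=|y(T)|^2+\int_0^T\langle Qy,y\rangle\,dt\quad\text{on }K.$$

The first matrix in (5) is the given $Q$, and $\Gamma_{ij}=\partial_ib_j-\partial_jb_i$. Thus (6) is the Euler equation of the integrand $\frac12\langle QY,Y\rangle+\langle b(Y),\dot Y\rangle$.

**Example 5.1** (*The exponent $1/2$ is optimal.*) Let $m=3$, let $Q$ be the identity, and let $b(x)=x_3(-x_2,x_1,0)$. Then $P=\operatorname{diag}(1,1,-2)$, and (22) gives $M_*=1/\sqrt2$. This speed is realized by

$$Y(\tau)=\big(\sqrt2\cos(\tau/2),\,-\sqrt2\sin(\tau/2),\,1\big).$$

Let $M>1/\sqrt2$ and $a>0$. Define $y$ by (24), but with $\lambda=1$, a fixed $\ell\le\min\{a/(2M),T/2\}$, and $\delta\to0$. Take $u=\dot y$. Let the state, the adjoint function and $\beta$ satisfy their equations and all endpoint conditions exactly. Then $\rho$ is the only nonzero disturbance, $\rho(T)=0$, and $\dot\rho=-\mathcal Ey$, which is $O(\delta^2)$ by (25).

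For small $\delta$ we obtain $a$-solutions with $\|v\|_\infty\le M$ and $\|z\|_\infty=O(\delta^2)$, while $\|y\|_1$ is of exact order $\delta$. So the exponent in Theorem 3.1 cannot exceed $1/2$, even for these bounded controls.

On the other hand, $|b(x)|\le|x|^2/2$. For $|u|\le M<1$ the cost is therefore at least $\frac12(1-M)\|y\|_2^2+\frac12|y(T)|^2$. Thus, for $1/\sqrt2\le M<1$, quadratic growth holds globally on the ball $\|u\|_\infty\le M$, and yet SMSr2$(M,r)$ fails.

**Example 5.2** (*The factor $2/3$ is optimal.*) Identify $\mathbb R^4$ with $\mathbb C^2$, and let

$$\langle Qx,x\rangle=|x_1|^2+4|x_2|^2,\qquad\langle b(x),u\rangle=\operatorname{Im}\big(\bar x_1^2u_2-4\bar x_1x_2\bar u_1\big).$$

Then $|b(x)|^2=|x_1|^4+16|x_1|^2|x_2|^2$, and

$$\tfrac43\langle Qx,x\rangle^2-|b(x)|^2=\tfrac13\big(|x_1|^2-8|x_2|^2\big)^2\ge0.$$

Hence the cost is nonnegative for $|u|\le M:=\sqrt3/4$, and zero is a Pontryagin minimizer with this bound.

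Up to a total derivative, $\langle b(Y),\dot Y\rangle$ equals $3\operatorname{Im}(\bar Y_1^2\dot Y_2)$. So (6) reads

$$Y_1=6i\,\bar Y_1\dot Y_2,\qquad4Y_2=6i\,Y_1\dot Y_1.$$

It has the solution $Y(\tau)=(\sqrt8\,e^{-i\tau/12},\,e^{-i\tau/6})$, whose speed is $\sqrt3/6=2M/3$. Together with Theorem 5.1, this gives $M_*=2M/3$.

**Example 5.3** (*Subregularity without minimality.*) Let $m=2$, let $Q$ be the identity, and let $b(x)=(0,x_1^2)$. By Proposition 4.1 and Theorem 4.1, SMSr2$(M,r)$ holds for every $M>0$ and $1<r\le\infty$.

Take a Lipschitz loop $Z$ supported in $[0,1]$ with $\int Z_1^2\dot Z_2\,d\tau<0$. For small $\varepsilon$, the trajectory $x(t)=\varepsilon Z(\lambda t/\varepsilon)$ has $\|u\|_1=O(\varepsilon)$, $\|u\|_\infty=\lambda\|\dot Z\|_\infty$, and cost

$$\varepsilon^3\Big(\frac1{2\lambda}\int_0^1|Z|^2\,d\tau+\int_0^1Z_1^2\dot Z_2\,d\tau\Big).$$

This is negative for large $\lambda$. Hence zero is not a Pontryagin minimizer when the bound $M$ is large.
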